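# Black-Box Learners for Online Decisions: Randomized Priors Reduce Deep Exploration to Regression in Finite-Action Kernel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents such as HyperAgent explore by adding a fixed random function to a trained network, but their guarantees depend on how the network is trained. We show that randomized priors support deep exploration with *any* sufficiently accurate regression algorithm, used as a black box. Consider an episodic MDP with horizon $H$, $K$ actions and i.i.d. initial states. Suppose that shifting the prior by a Bellman backup changes its law only slightly, as holds for suitably scaled Gaussian priors in linear and kernel MDPs. Suppose also that, under every input distribution, the learner fits a draw from the prior to root-mean-square error $\kappa n^{-\alpha}$ from $n$ binary labels, where $\kappa\ge1$ and $0<\alpha\le1/2$. We give an agent with expected regret $\tilde O(\kappa H^{4+3\alpha}T^{1-\alpha})$ over $T$ episodes. It calls the learner $O(H^3\log^3(HKT))$ times. The bound is polylogarithmic in $K$, and no eluder dimension, covering number or coverage coefficient multiplies the learner's error. The proof rests on a contraction inequality for uncertainty propagated through $\ell_q$ norms.

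## 1 Introduction

An agent built on a foundation model has to decide what to try next, although nobody can say precisely how its model generalizes. The model may be fine-tuned end to end, stopped early, or available only through a service that accepts a dataset and returns a predictor. The difficulty grows when decisions come in sequence. A moderation assistant, for instance, may have to ask several questions before it reaches a case about which it is unsure. Planning to reach such cases is called deep exploration.

Randomized priors are a common response [Osband et al., 2018, Burda et al., 2019], and HyperAgent uses them in deep reinforcement learning [Li et al., 2024b]. Li, Xu and Luo [2024a] attach HyperAgent to a GPT backbone and prove a regret bound for linear bandits. Their proof needs a frozen backbone and exact least squares, whereas their experiments benefit from fine-tuning. They list black-box models and neural function approximation as open directions.

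Behind both directions lies one question: **if all we know about a learner is that it predicts well, can a randomized prior make it explore well?** Prediction guarantees concern the training distribution. Exploration depends on predictions elsewhere, where a black box may be wrong in any direction. We answer the question positively for finite-action MDPs whose Bellman backups are masked by the prior, in a sense defined in Section 3.1.

### 1.1 Key Contributions

All results assume finitely many actions, bounded rewards and i.i.d. initial states. They bound expected regret.

**Theoretical Understanding**

- **A general reduction (Theorem 1).** Suppose a regression procedure for Bellman backups lands on each side of the truth with probability at least $1/4$, at every input. Then a polynomial learning curve on i.i.d. data yields a regret bound with the same exponent. No further structure is needed.
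- **Arbitrary learners (Theorem 2).** A masking prior and one hidden sign give every learner this property. The learner's accuracy is assumed only on synthetic tasks drawn from the prior.
- **Kernel and linear rates (Corollaries 1 and 2).** Up to factors polynomial in $H$ and $\log(KT)$, regret is $\sqrt{T(1+\gamma_T)}$ in kernel MDPs of bounded norm, where $\gamma_T$ is the information gain. In $d$-dimensional linear MDPs it is $\sqrt{dT}$.

**Practical Guidance**

- **Scalability.** The numbers of models and of policy updates are polynomial in $H$ and $\log(KT)$, whatever the feature dimension. Each episode supplies one example to one model.
- **Design.** The agent differs from HyperAgent. It keeps the additive prior, hides a sign from the learner, trains models on disjoint data, and samples plausible actions according to a power of their uncertainty.

## 2 Problem formulation and algorithm

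### 2.1 Episodic decision-making under uncertainty

An episodic MDP has state space $\mathcal S$, action set $\mathcal A$ of size $K\ge2$, and horizon $H$. Write $\mathcal Z=\mathcal S\times\mathcal A$. Each episode starts at a state $S_1$ drawn independently from a fixed distribution. At step $h$ the agent chooses $A_h$, receives $Y_h\in[0,1]$ and moves to $S_{h+1}$. The law of $(Y_h,S_{h+1})$ given the past depends only on $(h,S_h,A_h)$. We write $r_h$ for the mean reward, $P_h$ for the transition operator and $\mathcal T_hV=r_h+P_hV$ for the Bellman backup. All functions, including random ones, are assumed jointly measurable.

Let $V_h^*$ and $Q_h^*$ be the optimal value functions. Let $\mathbb E^\pi$ denote expectation over a fresh episode under policy $\pi$, with all learned functions held fixed. If episode $t$ uses policy $\pi_t$, the regret over a known number $T\ge2$ of episodes is
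$$R(T)=\sum_{t=1}^T\Delta(\pi_t),\qquad \Delta(\pi)=\mathbb E^\pi\Big[V_1^*(S_1)-\sum_{h=1}^HY_h\Big].$$
The regression targets will lie in the class of normalized backups
$$\mathcal F=\{\mathcal T_hV/(5H):\ h\in[H],\ \|V\|_\infty\le4H\}.$$
Its members take values in $[-1,1]$.

**Example 1** (Contextual bandits). *The case $H=1$ is a contextual bandit with i.i.d. contexts. In content moderation, the state is a post and the actions are to publish or remove it.*

**Example 2** (Kernel and linear MDPs). *Let $k$ be a known positive semidefinite kernel on $\mathcal Z$ with $k(z,z)\le1$, and let $b\ge1$ be known. In a kernel MDP, the RKHS norms satisfy $\|r_h\|_k\le b$ and $\|P_hV\|_k\le b\|V\|_\infty$ for all $h$ and all bounded $V$. Hence $\|f\|_k\le b$ on $\mathcal F$. A linear MDP [Jin et al., 2020] is the case $k(z,z')=\langle\phi(z),\phi(z')\rangle$ with $\phi(z)\in\mathbb R^d$ and $b=\sqrt d$.*

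### 2.2 Heads, intervals and power sampling

A *head* is a randomized procedure that maps $n$ pairs in $\mathcal Z\times[-1,1]$ to a function $\tilde f:\mathcal Z\to[-1,1]$. Separate heads use independent randomness. Set
$$\ell=\log(2HKT),\quad q=1+H\log K,\quad M=64\lceil H\ell\rceil,\quad x_j=\Big(1+\frac1{2q}\Big)^{j-1},\quad n_j=\lceil x_j\rceil .$$

The agent works in batches. Before batch $j$ it holds estimates $Q_h^j(s,a)$, radii $B_h^j(s,a)>0$ and candidate sets $C_h^j(s)\subseteq\mathcal A$. Initially $Q_h^1=0$, $B_h^1=He^{1-h/H}$ and $C_h^1(s)=\mathcal A$. These objects define a value, a state radius and a policy:
$$V_h^j(s)=\operatorname{clip}_{[0,H]}\max_{a\in C_h^j(s)}Q_h^j(s,a),\qquad \beta_h^j(s)=\Big(\sum_{a\in C_h^j(s)}B_h^j(s,a)^q\Big)^{1/q},$$
$$\pi_h^j(a\mid s)\ \propto\ B_h^j(s,a)^{q-1}\,\mathbf 1\{a\in C_h^j(s)\}.\tag{1}$$
We put $V^j_{H+1}=\beta^j_{H+1}=0$.

---

**Algorithm 1** Interval iteration with power sampling (batch $j$)

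1. **Power sampling.** Run $\pi^j$ for $2MHn_j$ episodes. Divide them, in a predetermined way, into groups of $n_j$ episodes indexed by $(h,\pm,i)$, where $h\in[H]$ and $i\in[M]$.
2. **Backward update.** For $h=H,\dots,1$:
   - Train a new head $\tilde f_i^\pm$ on group $(h,\pm,i)$. Each episode gives the input $(S_h,A_h)$ and the label $\big[Y_h+(V^{j+1}_{h+1}\pm\beta^{j+1}_{h+1})(S_{h+1})\big]/(5H)$.
   - Pointwise, let $U_h^j$ be $5H$ times the $(M/8)$-th largest of the $\tilde f_i^+$. Let $L_h^j$ be $5H$ times the $(M/8)$-th smallest of the $\tilde f_i^-$.
   - Propose the estimate $(U_h^j+L_h^j)/2$ with radius $|U_h^j-L_h^j|/2+H/T$. Where this radius is below $B_h^j$, take the proposal as $(Q_h^{j+1},B_h^{j+1})$. Elsewhere keep $(Q_h^j,B_h^j)$.
   - Let $C_h^{j+1}(s)$ consist of the actions $a\in C_h^j(s)$ with
$$(Q_h^{j+1}+B_h^{j+1})(s,a)\ge\max_{a'\in C_h^j(s)}(Q_h^{j+1}-B_h^{j+1})(s,a').$$

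---

The agent stops after $T$ episodes and does not train on an unfinished batch. Candidate sets are never empty, since the maximizer in the last display survives. Both $B_h^j$ and $\beta_h^j$ are nonincreasing in $j$. As $K^{1/q}\le e^{1/H}$,
$$\beta_h^j\le He^{1-(h-1)/H}\le eH.\tag{2}$$
Thus all labels lie in $[-1,1]$, and all regression functions lie in $\mathcal F$.

The functions are evaluated on demand from the stored heads. There are $O(q\log T)=O(H\ell^2)$ batches and $O(H^3\ell^3)$ heads in total. A decision evaluates $O(H^2\ell^3)$ heads on each of the $K$ actions.

### 2.3 Integration with black-box learners

Let $\mathsf{Learn}$ be any procedure that maps a dataset to a real function on $\mathcal Z$. Let $\mathcal G$ be a distribution on functions $\mathcal Z\to\mathbb R$, called the prior, and let $\Lambda\ge1$. For $u\in\mathbb R$, let $\operatorname{round}(u)$ be a random element of $\{-\Lambda,\Lambda\}$ with mean $\operatorname{clip}_{[-\Lambda,\Lambda]}(u)$, drawn afresh at each use.

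A **masked head** processes data $(Z_i,y_i)_{i\le n}$ in three steps.

1. Draw $g\sim\mathcal G$ and an independent uniform sign $\zeta\in\{-1,1\}$.
2. Compute $\hat g=\mathsf{Learn}\big((Z_i,\operatorname{round}(g(Z_i)+\zeta y_i))_{i\le n}\big)$.
3. Return $\tilde f=\operatorname{clip}_{[-1,1]}\big(\zeta(\hat g-g)\big)$.

The learner receives neither $g$ nor $\zeta$. For example, $g$ can be a Gaussian linear layer on frozen embeddings, as in HyperAgent, while $\mathsf{Learn}$ fine-tunes an entire transformer.

## 3 Theoretical analysis

Two properties of a head drive the analysis. Both concern ordinary supervised learning. Call a regression problem *admissible* if it consists of $n\le T$ i.i.d. pairs $(Z_i,y_i)$ with $|y_i|\le1$ and $\mathbb E[y_i\mid Z_i]=f(Z_i)$ for some $f\in\mathcal F$. The law $\mu$ of $Z_i$ is arbitrary.

**Definition 1** (Balance). *A head is balanced if, in every admissible problem and at every $z\in\mathcal Z$,*
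$$\mathbb P(\tilde f(z)\ge f(z))\ge1/4\qquad\text{and}\qquad\mathbb P(\tilde f(z)\le f(z))\ge1/4.$$

**Definition 2** (Accuracy). *For $\kappa\ge1$ and $\alpha\in(0,1/2]$, a head is $(\kappa,\alpha)$-accurate if $\mathbb E\int|\tilde f-f|\,d\mu\le\kappa n^{-\alpha}$ in every admissible problem.*

The probabilities average over the sample and the head's randomness. Away from the training distribution, only the sign of the error is constrained.

**Theorem 1** (General regret bound). *In the setting of Section 2.1, run Algorithm 1 with balanced, $(\kappa,\alpha)$-accurate heads. There is an absolute constant $c$ such that, for every $t\le T$,*
$$\mathbb E\,\Delta(\pi_t)\le c\,\kappa H^4\ell\Big(\frac{H^3\ell^2}{t}\Big)^{\alpha}.$$
*Consequently $\mathbb E R(T)\le2c\,\kappa H^{4+3\alpha}\ell^{1+2\alpha}T^{1-\alpha}$.*

The proof uses two lemmas, both under the hypotheses of the theorem. For a completed batch $j$, define the backups and the excess width
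$$F_h^{j,\pm}=\mathcal T_h\big(V^{j+1}_{h+1}\pm\beta^{j+1}_{h+1}\big),\qquad w_h^j=\frac HT+\frac12\big(U_h^j-F_h^{j,+}\big)_++\frac12\big(F_h^{j,-}-L_h^j\big)_+ .$$
On an infinite state space the intervals need not be correct everywhere, so we single out the states where they can be trusted.

**Definition 3** (Good states). *A triple $(h,s,a)$ is valid if $U_h^j(s,a)\ge F_h^{j,+}(s,a)$ and $L_h^j(s,a)\le F_h^{j,-}(s,a)$ in every completed batch. All states are good at step $H+1$. A state $s$ is good at step $h$ if, for every action $a$, the triple $(h,s,a)$ is valid and $P_h(\cdot\mid s,a)$ gives mass at most $1/T$ to states that are not good at step $h+1$.*

Goodness depends on the entire run. Let $\delta$ be the mass that the initial distribution gives to states that are not good at step 1.

**Lemma 1** (Confidence bounds). *We have $\mathbb E\delta\le1/T$. For every completed batch $j$ and every $h$,*
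$$\mathbb E\,\mathbb E^{\pi^j}w_h^j(S_h,A_h)\le H/T+40H\kappa n_j^{-\alpha}.\tag{3}$$
*On every run, if $s$ is good at step $h$ and $a\in C_h^j(s)$, then*
$$V_h^*(s)-Q_h^*(s,a)\le4\beta_h^j(s),\tag{4}$$
$$P_h\beta^j_{h+1}(s,a)\le B_h^j(s,a).\tag{5}$$
*If in addition batch $j$ is completed, then*
$$B_h^{j+1}(s,a)\le P_h\beta^{j+1}_{h+1}(s,a)+w_h^j(s,a).\tag{6}$$

Appendix A contains the proof. The excess in (3) is controlled only under the policy that collected the data. The next lemma shows that this suffices to shrink the potential $\Phi_j$, defined as the mean of $\beta_1^j$ under the initial distribution.

**Lemma 2** (Uncertainty contraction). *On every run, for every completed batch $j$,*
$$\Phi_{j+1}\le\Big(1-\frac1q\Big)\Phi_j+e\sum_{h=1}^H\mathbb E^{\pi^j}w_h^j(S_h,A_h)+e^2H\Big(\delta+\frac HT\Big).$$

*Proof.* Omit the superscript $j$, and mark the superscript $j+1$ by a prime. Define
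$$D_h=\frac{(\beta_h')^q}{\beta_h^{q-1}}\quad(h\le H),\qquad D_{H+1}=0.$$
Monotonicity and (2) give $0\le D_h\le eH$.

Fix a state $s$ that is good at step $h$, and suppress it from the notation. By Hölder's inequality,
$$\sum_{a\in C_h}\big(B_h(a)/\beta_h\big)^{q-1}\le K^{1/q}\le e^{1/H}.$$
The summands are proportional to the policy (1). Since $C_h'\subseteq C_h$,
$$D_h\le\sum_{a\in C_h}\Big(\frac{B_h(a)}{\beta_h}\Big)^{q-1}\frac{B_h'(a)^q}{B_h(a)^{q-1}}\le e^{1/H}\sum_{a\in C_h}\pi_h(a)\frac{B_h'(a)^q}{B_h(a)^{q-1}}.\tag{7}$$

Fix $a\in C_h$ and put $y=P_h\beta'_{h+1}(a)$. By (5) and monotonicity, both $y$ and $B_h'(a)$ lie in $[0,B_h(a)]$. On this interval the map $u\mapsto u^q/B_h(a)^{q-1}$ is increasing with slope at most $q$. Hence (6) gives
$$\frac{B_h'(a)^q}{B_h(a)^{q-1}}\le\frac{y^q}{B_h(a)^{q-1}}+q\,w_h(a).$$
Next write $\beta'_{h+1}=D_{h+1}^{1/q}\beta_{h+1}^{1-1/q}$. Hölder's inequality and (5) give
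$$y^q\le P_hD_{h+1}(a)\,\big(P_h\beta_{h+1}(a)\big)^{q-1}\le P_hD_{h+1}(a)\,B_h(a)^{q-1}.$$
Substituting in (7), we obtain at every good state
$$D_h(s)\le e^{1/H}\sum_a\pi_h(a\mid s)\big[q\,w_h(s,a)+P_hD_{h+1}(s,a)\big].\tag{8}$$

This is a Bellman inequality for the policy that collected the data. To unroll it, let $G_h$ be the indicator that $S_1,\dots,S_h$ are good at their respective steps, and let $u_h=\mathbb E^\pi[G_hD_h(S_h)]$. A good state leads to a state that is not good with probability at most $1/T$. Therefore
$$u_h\le e^{1/H}\big(q\,\mathbb E^\pi w_h(S_h,A_h)+u_{h+1}+eH/T\big).$$
It follows that
$$\mathbb E^\pi D_1(S_1)\le u_1+eH\delta\le eq\sum_h\mathbb E^\pi w_h(S_h,A_h)+e^2H(\delta+H/T).$$
Finally, the weighted AM–GM inequality gives $\beta_1'=D_1^{1/q}\beta_1^{1-1/q}\le(1-1/q)\beta_1+D_1/q$. Average over $S_1$ and use $q\ge1$. □

*Proof of Theorem 1.* We first bound regret by the potential. At a good state, (5) gives $P_h\beta^j_{h+1}(s,a)\le\beta_h^j(s)$ for every candidate action. By induction on $h$, we get $\mathbb E^{\pi^j}[G_h\beta_h^j(S_h)]\le\Phi_j$. Also $\mathbb E^{\pi^j}[1-G_h]\le\delta+H/T$. Telescoping the Bellman equation and using (4),
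$$\Delta(\pi^j)=\sum_h\mathbb E^{\pi^j}\big[V_h^*(S_h)-Q_h^*(S_h,A_h)\big]\le4H\Phi_j+H^2(\delta+H/T).\tag{9}$$

A completed batch has $1/T\le n_j^{-\alpha}\le x_j^{-\alpha}$. Lemmas 1 and 2 therefore give
$$\mathbb E\Phi_{j+1}\le(1-1/q)\,\mathbb E\Phi_j+127\kappa H^2x_j^{-\alpha}.$$
We claim that $\mathbb E\Phi_j\le254\,q\kappa H^2x_j^{-\alpha}$. For $j=1$ this follows from (2). The induction step follows from $(1-\frac1{2q})x_j^{-\alpha}\le x_{j+1}^{-\alpha}$.

If episode $t$ belongs to batch $j$, then
$$t\le2MH\sum_{i\le j}2x_i\le4MH(2q+1)x_j\le12MHq\,x_j.$$
Combining this with (9),
$$\mathbb E\Delta(\pi_t)\le1016\,q\kappa H^3(12MHq/t)^\alpha+2H^3/T.$$
Since $q\le H\ell$ and $M\le128H\ell$, the first claim follows. The second follows from $\sum_{t\le T}t^{-\alpha}\le2T^{1-\alpha}$. □

**Remark 1.** *The exponent balances two losses. Inequality (7) loses $K^{1/q}$ at each step, while Lemma 2 contracts at rate $1/q$. Uniform sampling among candidates corresponds to $q=1$ and would lose $K^H$. Always choosing the widest interval corresponds to $q=\infty$ and would give no contraction. At $q\approx H\log K$, the total loss in (7) is a constant.*

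### 3.1 Insight from masked heads

We now show that a suitable prior balances every learner. Let $\mathcal G_f$ denote the law of $g+f$ for $g\sim\mathcal G$.

**Definition 4** (Masking). *The prior $\mathcal G$ masks $f$ if $\chi^2(\mathcal G_f\,\|\,\mathcal G)\le1/9$ and $\chi^2(\mathcal G_{-f}\,\|\,\mathcal G)\le1/9$.*

**Assumption 1** (Prior). *The prior masks every $f\in\mathcal F$, and $\mathbb P(|g(z)|>\Lambda-1)\le1/(12T^2)$ for every $z$.*

In a *synthetic task*, we draw $g\sim\mathcal G$ and, independently, i.i.d. inputs $Z_1,\dots,Z_n$ from a distribution $\mu$. The learner receives the pairs $(Z_i,\operatorname{round}(g(Z_i)))$ and returns $\hat g$.

**Assumption 2** (Learner). *There are $\kappa\ge1$ and $\alpha\in(0,1/2]$ such that, for every $\mu$ and every $n\le T$, the synthetic task has $\big(\mathbb E\int(\hat g-g)^2d\mu\big)^{1/2}\le\kappa n^{-\alpha}$.*

This assumption averages over the prior and involves no rewards or value functions. The agent does not need to know $\kappa$ or $\alpha$.

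**Lemma 3** (Masking balances every learner). *Under Assumption 1, the masked head is balanced for every learner. Under Assumptions 1 and 2, it is also $(2\kappa,\alpha)$-accurate.*

The reason is that the head's error, before clipping, is $\zeta$ times the learner's error on the function $g+\zeta f$. The learner cannot infer $\zeta$ reliably, so it cannot control the direction of the head's error. The proof is in Appendix B. Together with Theorem 1, the lemma gives the main result.

**Theorem 2** (Black-box regret bound). *In the setting of Section 2.1, under Assumptions 1 and 2, Algorithm 1 with masked heads calls the learner $O(H^3\ell^3)$ times and satisfies*
$$\mathbb E R(T)=O\big(\kappa H^{4+3\alpha}\ell^{1+2\alpha}T^{1-\alpha}\big),$$
*with an absolute implied constant.*

**Proposition 1** (Gaussian priors). *In a kernel MDP, Assumption 1 holds for the centered Gaussian process with covariance $16b^2k$ and $\Lambda=1+4b\sqrt{2\log(24T^2)}$.*

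Thus in kernel and linear MDPs, the only remaining hypothesis is that the learner can fit draws from this prior. To obtain explicit rates, define
$$\gamma_T(k)=\sup_{z_1,\dots,z_T}\tfrac12\log\det\big(I+(k(z_i,z_{i'}))_{i,i'}\big).$$

**Corollary 1** (Kernel MDPs). *With the prior of Proposition 1, kernel ridge regression satisfies Assumption 2 with $\alpha=1/2$ and $\kappa=1+4\Lambda\sqrt{\gamma_T(k)}$. For this learner, and for any other with the same guarantee, the regret in a kernel MDP as in Section 2.1 satisfies*
$$\mathbb E R(T)=O\Big(bH^{11/2}\ell^{5/2}\sqrt{T(1+\gamma_T(k))}\Big).$$

Theorem 1 also accepts heads that use the kernel directly, which moves $b$ inside the information gain.

**Corollary 2** (Linear MDPs). *In a kernel MDP as in Section 2.1, Algorithm 1 with the ridge heads of Appendix C has expected regret $O\big(H^{11/2}\ell^2\sqrt{T(1+\gamma_T(b^2k))}\big)$. In a linear MDP this is $O\big(H^{11/2}\ell^{5/2}\sqrt{dT}\big)$.*

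Appendix C proves the proposition and both corollaries.

| Result | Environment | Training | Regret |
|---|---|---|---|
| Li et al. [2024a] | linear bandit, finite actions | exact least squares | $\tilde O(d\sqrt T)$ |
| Janz et al. [2026] | linear bandit | exact least squares | $\tilde O(d^{3/2}\sqrt T)$ |
| He et al. [2023] | linear MDP | weighted least squares | $\tilde O(dH^{3/2}\sqrt T)$ |
| Corollary 2 | linear MDP | exact least squares | $\tilde O(H^{11/2}\sqrt{dT})$ |
| Theorem 2 | MDP under Assumption 1 | any learner under Assumption 2 | $\tilde O(\kappa H^{4+3\alpha}T^{1-\alpha})$ |

Table 1: Regret bounds, omitting logarithmic factors, including those in $K$. The last two rows require finitely many actions and i.i.d. initial states.

**Remark 2.** *Balance can fail without the hidden sign. Take the prior of Proposition 1, and alter a learner so that it predicts $-\Lambda$ at one point $z_0$ whenever $z_0$ is absent from its sample. This adds only $O(\Lambda^2/n)$ to its mean squared error under any $\mu$. If $\zeta$ were always $1$, its heads would almost always predict $-1$ at an unvisited $z_0$. With the random sign, about half of them predict $+1$.*

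**Remark 3.** *The dependence on $H$ is not optimized, and the agent enumerates the $K$ actions. Theorem 2 allows arbitrary nonlinear learners, but Assumption 1 still restricts the environment. We verify that assumption only for kernel MDPs.*

## 4 Related works

**Randomized Priors and Scalable Exploration.** Additive priors come from Osband et al. [2018], and Burda et al. [2019] use the error in fitting a random network as an exploration bonus. Ciosek et al. [2020] show that this error is, on average, a conservative estimate of posterior uncertainty. For linear bandits, Li et al. [2024a], Janz et al. [2026] and Hwang and Oh [2026] analyze least-squares ensembles of size $\tilde O(d)$. In MDPs, Zanette et al. [2020] analyze randomized linear least squares. Ishfaq et al. [2021] treat perturbed least squares over general classes, using eluder dimension, covering numbers and an anti-concentration assumption. We know of no earlier regret bound for randomized priors in MDPs that allows an arbitrary training procedure.

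**Reductions to Supervised Learning.** Foster and Rakhlin [2020] and Simchi-Levi and Xu [2022] reduce contextual bandits to regression at the price of a factor $\sqrt K$. Qin and Zhang [2026] handle large action sets through a complexity coefficient of the reward class. Foster et al. [2021] reduce general decision-making to model estimation, again through a complexity coefficient. Under a cryptographic assumption, Golowich et al. [2024] construct block MDPs in which reward-free exploration is harder than regression. Masking gives a sufficient condition for regression to be enough.

**Kernel and Linear MDPs.** The bound of Yang et al. [2020] is at least of order $\gamma_T\sqrt T$. Vakili and Olkhovskaya [2023] improve it under an eigenvalue decay condition, and Vakili [2024] asks for order-optimal regret in general. For finite actions and i.i.d. initial states, Corollary 1 attains the $\sqrt{T\gamma_T}$ scaling of kernel bandits. Some restriction on contexts is natural for Corollary 2. With adaptively chosen action sets and Gaussian noise, Jin [2026] proves an $\Omega(d^{3/4}\sqrt T)$ bandit lower bound for $K=d$ and $T\ge d^2$.

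**Techniques.** Several ingredients have precedents. Masking is a form of random self-reduction [Blum et al., 1993]. Confidence intervals from independent, nearly median-unbiased estimates appear in Kuchibhotla et al. [2024], and Auer [2002] splits data to remove adaptive dependence. Action elimination in MDPs is due to Even-Dar et al. [2006], and Xu et al. [2021] explore the widest surviving interval. O'Donoghue et al. [2018] propagate uncertainty by a Bellman equation, and Dam et al. [2020] use power means in tree search. Smoothing a maximum to obtain few iterations is familiar from parallel packing and covering [Young, 2001]. Inequality (8) is the step that lets on-policy prediction error replace an elliptical potential or eluder argument.

## 5 Conclusion and future directions

When a randomized prior masks the Bellman backups of a finite-action MDP with i.i.d. initial states, any learner that fits the prior at a polynomial rate can be made to explore. For exponents up to $1/2$, the resulting agent improves at the exponent of that learning curve. Three questions remain.

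- *Learned priors:* Can the prior be adapted from data, so that feature learning also enlarges the class of environments covered?
- *Large action spaces:* Can the policy (1) be sampled efficiently when actions are long token sequences?
- *Horizon and practice:* How far can the powers of $H$ be reduced, and does the hidden sign help existing deep agents? We have not tested the method empirically.

## Appendix

## A Confidence bounds in Lemma 1

**A single update.** Fix a completed batch $j$ and a step $h$. Condition on all earlier batches, and on the groups and heads of batch $j$ assigned to steps after $h$. This fixes $\pi^j$ and $V_{h+1}^{j+1}\pm\beta_{h+1}^{j+1}$. The heads $\tilde f_1^+,\dots,\tilde f_M^+$ are then independent. Each faces an admissible problem with regression function $F_h^{j,+}/(5H)$ and with inputs distributed as $(S_h,A_h)$ under $\pi^j$.

If $U_h^j(z)<F_h^{j,+}(z)$, then fewer than $M/8$ of these heads are at or above the truth at $z$. By balance and Hoeffding's inequality, this has probability at most $e^{-M/32}$ for each fixed $z$.

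At least $M/8$ of the values $5H\tilde f_i^+(z)$ are at or above $U_h^j(z)$. Hence
$$\big(U_h^j-F_h^{j,+}\big)_+\le\frac8M\sum_{i=1}^M\big|5H\tilde f_i^+-F_h^{j,+}\big|.$$
By accuracy, the right side has expectation at most $40H\kappa n_j^{-\alpha}$ at an input drawn under $\pi^j$. Both arguments apply symmetrically to $L_h^j$. This proves (3).

**Most states are good.** There are at most $T$ batches, so a fixed triple is invalid with probability at most $2Te^{-M/32}$. Let $\eta_h$ be the supremum over $s$ of the probability that $s$ is not good at step $h$. Then $\eta_{H+1}=0$.

By Fubini's theorem, the mass that $P_h(\cdot\mid s,a)$ gives to states that are not good has expectation at most $\eta_{h+1}$. By Markov's inequality, it exceeds $1/T$ with probability at most $T\eta_{h+1}$. A union bound over actions gives
$$\eta_h\le KT\big(2e^{-M/32}+\eta_{h+1}\big).$$
Since $M/32\ge2H\ell$,
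$$\mathbb E\delta\le\eta_1\le2H(KT)^H(2HKT)^{-2H}\le1/T.$$

The rest of the proof is deterministic.

**Proof of (5) and (6).** At a valid triple, $U_h^i\ge F_h^{i,+}\ge F_h^{i,-}\ge L_h^i$ in every completed batch $i$. The radius proposed in that batch is therefore exactly
$$\frac{U_h^i-L_h^i}2+\frac HT=P_h\beta_{h+1}^{i+1}+w_h^i.$$
Taking $i=j$ proves (6).

The radius $B_h^j$ is either the initial radius or a proposal from a batch $i<j$. The initial radius is at least $P_h\beta^j_{h+1}$ by (2). A proposal is at least $P_h\beta_{h+1}^{i+1}\ge P_h\beta_{h+1}^j$ by monotonicity. This proves (5).

**Proof of (4).** We show by backward induction on $h$ that $|V_h^j-V_h^*|\le\beta_h^j$ at good states, for all $j$. This is trivial at step $H+1$.

Let $s$ be good at step $h$, and consider any action $a$ and completed batch $i$. At step $h+1$ we have $|V_{h+1}^{i+1}-V^*_{h+1}|\le\beta_{h+1}^{i+1}$ at good states. At all other states the difference is at most $H$. The latter states have mass at most $1/T$ under $P_h(\cdot\mid s,a)$. Thus, at $(s,a)$,
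$$L_h^i-\frac HT\le F_h^{i,-}-\frac HT\le Q_h^*\le F_h^{i,+}+\frac HT\le U_h^i+\frac HT.$$
So every proposed interval contains $Q_h^*(s,a)$. The initial interval does too, because $B_h^1\ge H$. Hence $|Q_h^j-Q_h^*|\le B_h^j$ at $(s,a)$ for all $j$.

It follows that an optimal action $a^*$ is never eliminated at $s$. Therefore
$$|V_h^j(s)-V_h^*(s)|\le\max_{a\in C_h^j(s)}B_h^j(s,a)\le\beta_h^j(s),$$
which completes the induction.

For $j\ge2$, any $a\in C_h^j(s)$ passed the elimination test against $a^*$. Hence
$$V_h^*(s)-Q_h^*(s,a)\le2B_h^j(s,a^*)+2B_h^j(s,a)\le4\beta_h^j(s).$$
For $j=1$, (4) holds because $\beta_h^1\ge H$. □

## B Masked heads in Lemma 3

Fix an admissible problem with regression function $f$, and put $g'=g+\zeta f$. Before clipping, the head's error is
$$\zeta(\hat g-g)-f=\zeta(\hat g-g').$$
Since $|f|\le1$, clipping preserves each of the inequalities in Definition 1 and does not increase the absolute error.

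**Removing the label noise.** Consider an ideal experiment in which the learner receives the labels $\operatorname{round}(g'(Z_i))$. In both the real and the ideal experiment, the labels are independent given $(g,\zeta,Z_1,\dots,Z_n)$.

Suppose that $|g(Z_i)|\le\Lambda-1$ for all $i$. Then rounding involves no clipping, and the $i$-th label has conditional mean $g'(Z_i)$ in both experiments. A law on $\{-\Lambda,\Lambda\}$ is determined by its mean, so the conditional laws coincide. By Assumption 1, the joint laws of $(g,\zeta,\hat g)$ in the two experiments are therefore within total variation distance $n/(12T^2)\le1/(12T)$.

**Changing measure.** Let $\mathbb P_0$ be the law of the target function and the learner's output in the synthetic task with the same $\mu$ and $n$. Let $\mathbb P_\pm$ be the law of $(g',\hat g)$ in the ideal experiment given $\zeta=\pm1$. In all three cases, the output is generated from the target by the same mechanism. Hence the densities $\rho_\pm=d\mathbb P_\pm/d\mathbb P_0$ equal $d\mathcal G_{\pm f}/d\mathcal G$, evaluated at the target. Masking gives
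$$\mathbb E_0\rho_\pm^2\le\frac{10}9,\qquad\operatorname{TV}(\mathbb P_\pm,\mathbb P_0)\le\frac12\sqrt{\frac19}=\frac16.$$

**Balance.** Let $\xi$ denote the learner's output minus its target. In the ideal experiment, for every $z$,
$$\mathbb P(\zeta\xi(z)<0)=\tfrac12\mathbb P_+(\xi(z)<0)+\tfrac12\mathbb P_-(\xi(z)>0)\le\tfrac12\mathbb P_0(\xi(z)\ne0)+\tfrac16\le\tfrac23.$$
In the real experiment this probability is at most $2/3+1/12=3/4$. The same argument bounds $\mathbb P(\zeta\xi(z)>0)$. So the head is balanced.

**Accuracy.** By the Cauchy–Schwarz inequality and Assumption 2,
$$\mathbb E_\pm\int|\xi|\,d\mu\le\sqrt{10/9}\;\kappa n^{-\alpha}.$$
The clipped error is at most $2$, so returning to the real experiment adds at most $1/(6T)$. The total is at most $2\kappa n^{-\alpha}$. □

## C Kernel and linear MDPs

### C.1 Proof of Proposition 1

Let $\sigma=4b$. We use the Cameron–Martin theorem. If $\mathcal G$ is centered Gaussian with covariance $\sigma^2k$ and $f$ lies in the RKHS of $k$, then $d\mathcal G_f/d\mathcal G=\exp(N-\nu/2)$, where $N\sim\mathcal N(0,\nu)$ under $\mathcal G$ and $\nu=\|f\|_k^2/\sigma^2$. For $f\in\mathcal F$ this gives
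$$\chi^2(\mathcal G_{\pm f}\,\|\,\mathcal G)=e^\nu-1\le e^{1/16}-1<1/9.$$
The Gaussian tail bound gives $\mathbb P(|g(z)|>\Lambda-1)\le2e^{-(\Lambda-1)^2/(2\sigma^2)}=1/(12T^2)$. □

### C.2 Two facts about ridge regression

Let $k'$ be a kernel and let $Z_1,\dots,Z_n$ be inputs with Gram matrix $\mathbf K$. For a test point $z$, define
$$\mathbf k=(k'(Z_i,z))_i,\qquad v=(\mathbf K+I)^{-1}\mathbf k,\qquad\omega_n(z)^2=k'(z,z)-v^\top\mathbf k.$$
Ridge regression predicts $\sum_iv_iy_i$ at $z$ from labels $y_i$. Expanding the square gives
$$\Big\|k'(z,\cdot)-\sum_iv_ik'(Z_i,\cdot)\Big\|_{k'}^2=\omega_n(z)^2-\|v\|^2.\tag{10}$$

Now let $Z,Z_1,\dots,Z_n$ be i.i.d., with $n\le T$. The quantity $\omega_i(z)$ is nonincreasing in $i$. Moreover, $\sum_{i\le n}\log(1+\omega_{i-1}(Z_i)^2)=\log\det(I+\mathbf K)$ [Srinivas et al., 2010]. Since $\min(1,u)\le\log(1+u)/\log2$ for $u\ge0$,
$$\mathbb E\min\{1,\omega_n(Z)^2\}\le\frac1n\sum_{i=1}^n\mathbb E\min\{1,\omega_{i-1}(Z_i)^2\}\le\frac{3\gamma_T(k')}n.\tag{11}$$

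### C.3 Proof of Corollary 1

Take $k'=k$ and $\sigma=4b$, so that $\omega_n\le1$ and $\sigma\le\Lambda$. Write the synthetic labels as $g(Z_i)+\theta_i+\epsilon_i$, where $\theta_i$ is the clipping error and $\epsilon_i$ is the rounding noise. Condition on the inputs. The prediction error at $z$ is a sum of three terms.

- The term $\sum_iv_ig(Z_i)-g(z)$ has second moment $\sigma^2(\omega_n(z)^2-\|v\|^2)$, by (10).
- The term $v^\top\epsilon$ has second moment at most $\Lambda^2\|v\|^2$, since the $\epsilon_i$ are independent and centered given $g$.
- The term $v^\top\theta$ has second moment at most $\|v\|^2\,\mathbb E\|\theta\|^2\le\sigma^2\|v\|^2/2$. Indeed, the Cauchy–Schwarz inequality gives $\mathbb E\theta_i^2\le\sqrt{3\sigma^4/(12T^2)}=\sigma^2/(2T)$.

The mean squared error is at most three times the sum of these bounds, hence at most $5\Lambda^2\omega_n(z)^2$. By (11),
$$\mathbb E\int(\hat g-g)^2d\mu\le15\Lambda^2\gamma_T(k)/n.$$
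This verifies Assumption 2. Apply Theorem 2 with $\Lambda=O(b\sqrt\ell)$. □

### C.4 Proof of Corollary 2

Take $k'=b^2k$, so that $\|f\|_{k'}\le1$ on $\mathcal F$. Let $\hat f$ be the ridge predictor trained on the original labels, and let $\zeta$ be an independent uniform sign. Define the *ridge head*
$$\tilde f(z)=\operatorname{clip}_{[-1,1]}\big(\hat f(z)+\sqrt2\,\zeta\,\omega_n(z)\big).$$

Condition on the inputs. By (10), the squared bias of $\hat f(z)$ is at most $\omega_n(z)^2-\|v\|^2$. Its variance is at most $\|v\|^2$. Markov's inequality then gives $|\hat f(z)-f(z)|\le\sqrt2\,\omega_n(z)$ with probability at least $1/2$. Each value of $\zeta$ has probability $1/2$, so the head is balanced.

Its conditional mean absolute error is at most $\min\{2,(1+\sqrt2)\omega_n(z)\}$. By (11) and Jensen's inequality, it is $(\kappa,1/2)$-accurate with $\kappa=1+5\sqrt{\gamma_T(b^2k)}$. Theorem 1 gives the first claim.

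In a linear MDP, the Gram matrix of $b^2k$ on $T$ points has rank at most $d$ and trace at most $dT$. Hence $\gamma_T(b^2k)\le\frac d2\log(1+T)$, which gives the second claim. □
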